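\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cO}{\mathcal O}\newcommand{\cR}{\mathcal R}\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}\newcommand{\cK}{\mathcal K}\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cU}{\mathcal U}
\newcommand{\An}{\operatorname{An}}\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}
\newcommand{\ok}{\mathrm{ok}}\newcommand{\ee}{\mathsf e}

\title{Which Information Asymmetries Stabilize Multi-Agent Q-Learning?\\
Convergence and Universality}
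\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which patterns of information make Boltzmann Q-learning converge in all general-sum Markov games. A pattern specifies whose actions each agent sees, whose actions may enter her reward, and whose actions may move the state. Convergence holds in every game if and only if a reliance graph computed from the pattern is acyclic and at most one agent can influence the state, directly or by being observed. The limit is then unique and is an almost Nash equilibrium. For every other pattern Q-learning is universal: in a suitable game, and with probability arbitrarily close to one, its Q-values approximately follow any prescribed differential equation. Separating the agents' time scales does not change this classification. In particular, two Q-learners of whom one observes the other's action are universal as soon as the informed agent can affect the state.
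\end{abstract}

\section{Introduction}

\paragraph*{Information asymmetry in applications}
Learning agents that share a system seldom see the same things. A secondary user senses the channel chosen by a primary user, and an attacker probes a defence that is already in place. In a larger network, an agent sees some of the decisions that affect her and misses others. Often the designer can choose who sees what, even when the agents' objectives are unknown.

\paragraph*{Multi-agent learning}
Q-learning \cite{WD} converges for a single agent. With several learners, each one chases a target that the others keep moving. Tampubolon, Ceribasic and Boche \cite{TCB} proposed information asymmetry as a remedy. They consider a localized agent (LA), who moves first, and a globalized agent (GA), who sees LA's action. With their update rule GA's table converges regardless of LA, and LA's table follows. No relation between the two reward functions is needed.

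\paragraph*{Problem formulation}
This suggests that stability can come from information alone. We ask how far that principle goes:
\begin{center}
\textit{For which information structures does Q-learning converge in every general-sum Markov game,\\ and what can it do under the remaining ones?}
\end{center}

\subsection*{Our Contributions}
We answer both parts for any number of agents. We call an information structure \emph{ordered} if its reliance graph is acyclic and at most one agent can influence the state (Definition \ref{def:ordered}). This can be checked in polynomial time.

Under an ordered structure, the Q-tables converge almost surely in every communicating game, and the limit is an almost Nash equilibrium (Theorems \ref{thm:conv} and \ref{thm:nash}). This half extends the argument of \cite{TCB} by induction.

Our main result is the converse (Theorem \ref{thm:univ}). Fix any structure that is not ordered, together with the agents' temperatures and step sizes. For every vector field there is a game in which a group of Q-values follows that field, to any prescribed accuracy and with high probability. The statement concerns the sampled algorithm along a single infinite trajectory. Thus every structure either forces convergence to a unique point or permits arbitrary dynamics (Theorem \ref{thm:dich}).

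Two consequences stand out. Perfect information does not stabilize Q-learning once the informed agent affects the state. Also, stability is not monotone in information: one added observation can destroy it and a second can restore it.

\subsection*{Relation to Prior Works}
\textbf{Independent Learning:} Convergence results for independent learners usually restrict the rewards, for instance to zero-sum, identical-interest or weakly acyclic games \cite{LC,AY,SZLBO,DAS}, or require a high temperature \cite{HLBP}. Leslie and Collins \cite{LC} showed that agent-dependent time scales restore convergence in some classical cycling games. We restrict only the information structure, and we obtain a condition that is necessary as well as sufficient.

\textbf{Asymmetry in Multi-Agent Reinforcement Learning:} Besides \cite{TCB}, sequential moves have been exploited for valuation learning on finite trees \cite{JS}, for common rewards \cite{KWS}, for myopic followers \cite{ZYWJ}, and for Stackelberg value iteration \cite{JL}. On the negative side, value iteration can cycle in turn-taking games \cite{ZGL}, and their stationary equilibria are PPAD-hard to compute \cite{DGZ}. Neither fact decides whether Q-learning with vanishing step sizes converges.

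\textbf{Graphical Models of Games:} Our reliance graph is the relevance graph of Koller and Milch \cite{KM}, specialized to the stage game; see also \cite{LN}. They use acyclicity to compute equilibria by backward induction. Routing signals through auxiliary variables is likewise a known way to prove that a graphical criterion is complete \cite{KM,MCE}. What is new here is that this graph, together with a condition on the state, decides the behaviour of a learning algorithm.

\textbf{Universality:} Andrade, Frongillo and Piliouras \cite{AFP} proved that the deterministic replicator dynamics of matrix games can approximate arbitrary dynamical systems. Our theorem treats stochastic Q-learning and identifies all structures under which it is universal. We borrow the idea of representing a vector field by a recurrent network with one hidden layer from \cite{FN}, and the slow--fast viewpoint from \cite{Bor}.

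\subsection*{Structure of Our Work}
\begin{itemize}
\item Section \ref{sec:model} describes the games, the algorithm and the reliance graph.
\item Sections \ref{sec:conv} and \ref{sec:opt} treat convergence and optimality under ordered structures.
\item Section \ref{sec:univ} treats all other structures and states the resulting characterization.
\item The Appendix contains the longer proofs, including the two constructions behind universality.
\end{itemize}

\subsection*{Basic Notions and Notations}
We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the maximum norm. For an action profile $a$ and a set $X$ of agents, $a_X$ is the restriction of $a$ to $X$.

\section{Model Description}\label{sec:model}

\subsection{Markov Games with an Information Structure}
At each stage, agents $1,\dots,N$ see the current state and then act in this order.

\begin{definition}
An \textbf{information structure} assigns to each agent $i$ a set $\cO_i\subseteq[i-1]$ of agents whose current actions she observes, and a reward scope $\cR_i\subseteq[N]$ containing $\cF_i:=\cO_i\cup\{i\}$. It also specifies a set $\cC\subseteq[N]$ of \textbf{controllers}. A game with this structure consists of a finite state set $\cS$, finite action sets $\cA_i(s)$, rewards $r_i(s,a_{\cR_i})$ and a transition kernel $P(s'|s,a_{\cC})$.
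\end{definition}

The inclusion $\cF_i\subseteq\cR_i$ allows a reward to depend on everything its recipient sees. A game is \emph{communicating} if every state can be reached from every other with positive probability under some sequence of action profiles.

For $X\subseteq[N]$, let $\An(X)$ be the smallest set that contains $X$ and contains $\cO_k$ whenever it contains $k$. The agents in $\An(\cC)$ are those who can influence the state, either directly or through a chain of observers.

\subsection{Q-Learning}
An \emph{entry} of agent $i$ is a triple $e=(s,a_{\cO_i},a_i)$. Her table $Q_i$ assigns a number to each of her entries, and $Q$ denotes the collection of all tables. At stage $t$ she draws her action from the Boltzmann policy $\pi_i^{Q_t}$, where
\[
\pi_i^{Q}(a_i|s,a_{\cO_i})\propto\exp\big(Q_i(s,a_{\cO_i},a_i)/\tau_i\big).
\]
When her turn comes at stage $t+1$, and before acting, she updates the entry $e$ that she used at stage $t$:
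\begin{equation}\label{eq:update}
Q_{i,t+1}(e)=(1-\gamma_{i,t})Q_{i,t}(e)+\gamma_{i,t}\Big[r_i(S_t,A_{\cR_i,t})+\beta_i\max_b Q_{i,t}(S_{t+1},A_{\cO_i,t+1},b)\Big].
\end{equation}
Her other entries stay unchanged. This is ordinary Q-learning with $(s,a_{\cO_i})$ as the agent's state. For LA it is the rule LAQGI of \cite{TCB}, and for GA it is the rule EIGAQL.

\begin{assum}\label{ass}
The following parameters are fixed before the game is chosen.
\begin{enumerate}
\item The temperatures satisfy $\tau_i>0$.
\item The discount factors satisfy $\beta_i\in(0,1)$ for $i\in\An(\cC)$, and $\beta_i=0$ otherwise.
\item The step sizes $\gamma_{i,t}\in(0,1]$ are deterministic and nonincreasing in $t$, with $\sum_t\gamma_{i,t}=\infty$ and $\sum_t\gamma_{i,t}^2<\infty$. Each ratio $\gamma_{i,t}/\gamma_{j,t}$ has a limit in $[0,\infty]$.
\end{enumerate}
\end{assum}

An agent outside $\An(\cC)$ cannot affect future states. Her best reply to stationary policies is therefore the same for every discount factor, which is why she does not bootstrap. Item 3 covers all schedules $c_i(t+1)^{-\omega_i}$ with $c_i\in(0,1]$ and $\omega_i\in(1/2,1]$, so the agents may use different time scales.

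Put $\beta=\max_i\beta_i$ and $\bar\gamma_t=\max_i\gamma_{i,t}$. By induction on $t$,
\begin{equation}\label{eq:bound}
\|Q_t\|\le B:=\max\{\|Q_0\|,\|r\|/(1-\beta)\},\qquad \|Q_{t+1}-Q_t\|\le 2B\bar\gamma_t .
\end{equation}
The \emph{target} $T_e(Q)$ is the expectation of the bracket in \eqref{eq:update}, given that $e$ is used, when all tables are frozen at $Q$.

\subsection{The Reliance Graph}
Fix an agent $i$. Form an undirected graph on $\An(\cR_i)\setminus\cF_i$ by joining two agents whenever both belong to $\cF_k$ for some $k\in\An(\cR_i)$. Let $\cK_i$ be the union of the connected components that meet $\cR_i$, and put
\[
\cD_i=\{k\in\An(\cR_i):\ \cF_k\cap\cK_i\neq\emptyset\}.
\]
Directly from these definitions,
\begin{equation}\label{eq:incl}
\cR_i\subseteq\cK_i\cup\cF_i,\qquad \cK_i\subseteq\cD_i\subseteq\cK_i\cup\cO_i,\qquad \cF_k\subseteq\cK_i\cup\cF_i\quad(k\in\cD_i).
\end{equation}
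In particular $i\notin\cD_i$. Informally, $\cK_i$ collects the hidden actions that matter to $i$, and $\cD_i$ adds the visible actions that carry evidence about them.

\begin{lemma}\label{lem:factor}
Under any profile $\pi$ of strictly positive policies, the law of $a_{\cK_i}$ given $(s,a_{\cF_i})$ is proportional to $\prod_{k\in\cD_i}\pi_k(a_k|s,a_{\cO_k})$.
\end{lemma}
\begin{proof}
The law of $a_{\An(\cR_i)}$ is the product of the factors $\pi_k(a_k|s,a_{\cO_k})$ over $k\in\An(\cR_i)$. The factors with $k\notin\cD_i$ do not involve $a_{\cK_i}$. By \eqref{eq:incl}, the others involve only $a_{\cK_i}$ and $a_{\cF_i}$.
\end{proof}

\begin{definition}\label{def:ordered}
The \textbf{reliance graph} has an edge $k\to i$ whenever $k\in\cD_i$. An information structure is \textbf{ordered} if its reliance graph is acyclic and $|\An(\cC)|\le1$.
\end{definition}

\begin{example}[Unrestricted rewards]\label{ex:full}
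Let $\cR_i=[N]$ for all $i$. If some agent misses an earlier one, the two rely on each other. Otherwise $\cD_i=\{i+1,\dots,N\}$. So the structure is ordered exactly when everybody sees all earlier actions and $\cC\subseteq\{1\}$. The LA--GA structure is ordered exactly when GA is not a controller.
\end{example}

\begin{example}[More information can destabilize]
Let $\cC=\emptyset$, $\cR_1=\{1\}$ and $\cR_2=\cR_3=\{1,2,3\}$. Suppose at first that the only observation is that $3$ sees $2$. Then $\cD_1=\emptyset$, $\cD_3=\{1\}$ and $\cD_2=\{1,3\}$, so the structure is ordered. If $2$ also sees $1$, then $\cD_3=\{1,2\}$ and $\cD_2=\{3\}$, which gives a cycle. If in addition $3$ sees $1$, then $\cD_3=\emptyset$ and the structure is ordered again.
\end{example}

\section{Ordered Structures -- Convergence Result}\label{sec:conv}

\begin{theorem}\label{thm:conv}
Let the structure be ordered and let Assumption \ref{ass} hold. In every communicating game, $T$ has a unique fixed point $Q^*$, and $Q_t\to Q^*$ almost surely from every initial state and all initial tables.
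\end{theorem}
The proof is given in Subsection \ref{app:conv}.

\begin{remark}
The theorem needs no separate assumption that each entry receives an infinite total step size. This condition is assumed in \cite{TCB}; here it follows from the boundedness of the tables.
\end{remark}

\section{Optimality Analysis}\label{sec:opt}
A stationary profile is an \emph{$(\epsilon_i)$-Nash equilibrium} if no agent $i$ can gain more than $\epsilon_i$ in discounted reward, from any initial state, by changing her policy. Let $A$ be the size of the largest action set. Let $\Delta$ be the smallest positive gap in $Q^*$ between a maximizing action and another action at the same state and observation, with $\Delta=\infty$ if there is none.

\begin{theorem}\label{thm:nash}
In the setting of Theorem \ref{thm:conv}:
\begin{enumerate}
\item $\pi^{Q^*}$ is an $(\epsilon_i)$-Nash equilibrium with $\epsilon_i=\tau_i\log A/(1-\beta_i)$;
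\item the greedy profile of $Q^*$, with ties broken uniformly, is an $(\epsilon_i)$-Nash equilibrium with $\epsilon_i=4\|r_i\|\chi/(1-\beta_i)^2$, where $\chi=A\sum_k e^{-\Delta/\tau_k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Against $\pi^{Q^*}_{-i}$, agent $i$ faces a Markov decision process with states $(s,a_{\cO_i})$. The equation $T(Q^*)=Q^*$ says that $Q_i^*$ is its optimal Q-function. A Boltzmann average lies within $\tau_i\log A$ of the maximum, and summing these losses over time gives the first claim.

The greedy policy of $i$ is an exact best reply to $\pi^{Q^*}_{-i}$. Each agent $k$'s greedy and Boltzmann policies are within total variation distance $Ae^{-\Delta/\tau_k}$. Fix any policy of $i$, and couple the play against the others' Boltzmann policies with the play against their greedy policies. The two plays separate by stage $t$ with probability at most $(t+1)\chi$. Hence the two values differ by at most $2\|r_i\|\chi/(1-\beta_i)^2$. Apply this to the greedy policy of $i$ and to a deviation.
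\end{proof}

\begin{remark}[Comparison with GAQL]\label{rem:gaql}
The convergence theorem of \cite{TCB} allows GA to move the state. It concerns a different rule, GAQL, which bootstraps with LA's current action in place of her next one. GA's target is then independent of LA's policy, but it is no longer the target of her actual decision problem.

For this reason the equilibrium claim of \cite[Theorem 6]{TCB} cannot hold in general. As $\tau\to0$ it would yield a deterministic stationary equilibrium, and the following game from \cite{ZGL} has none. There are two states and both discount factors are $3/4$. In state 1, LA either stays, with rewards $(1,0)$, or moves, with rewards $(0,3)$. In state 2, GA either stays, with rewards $(3,1)$, or moves, with rewards $(0,0)$. Along the cycle
\[
(\text{stay},\text{stay})\to(\text{move},\text{stay})\to(\text{move},\text{move})\to(\text{stay},\text{move})\to(\text{stay},\text{stay}),
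\]
the deviator's value at her own state rises from $4$ to $9$, from $4$ to $36/7$, from $0$ to $4$, and from $0$ to $4$. The gap is in the proof of \cite[Lemma 5]{TCB}, which identifies the tables belonging to LA's current and next actions.
\end{remark}

\section{Unordered Structures -- Universality}\label{sec:univ}

\begin{theorem}\label{thm:univ}
Suppose that the structure is not ordered and that Assumption \ref{ass} holds. Let $f:\R^d\to\R^d$ be continuous, $z_0\in[-1,1]^d$ and $\varepsilon\in(0,1)$. Then there are a communicating game with this structure, an initial state, initial tables, entries $e_1,\dots,e_d$ of one agent, and constants $q_0\in\R$, $\kappa>0$ with the following property.

The process $z_t=\big((Q_t(e_m)-q_0)/\kappa\big)_{m\in[d]}$ starts at $z_0$. Let $\sigma\le\infty$ be the first time at which it lies outside $[-2,2]^d$. With probability at least $1-\varepsilon$, there are $\alpha_t\in[0,\varepsilon]$ with $\sum_t\alpha_t=\infty$ such that
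\begin{equation}\label{eq:shadow}
\Big\|z_{t'}-z_t-\sum_{u=t}^{t'-1}\alpha_uf(z_u)\Big\|\le\varepsilon\Big(1+\sum_{u=t}^{t'-1}\alpha_u\Big)\qquad\text{for all finite }t\le t'\le\sigma .
\end{equation}
\end{theorem}

If $f$ is Lipschitz on the cube, \eqref{eq:shadow} and Gronwall's inequality show that $z_t$ stays within $O(\varepsilon)$ of a solution of $\dot z=f(z)$ over every window of bounded length in the clock $\sum_u\alpha_u$. The bound is uniform over all such windows, however late.

\begin{corollary}\label{cor:cycle}
Suppose that the structure is not ordered and that Assumption \ref{ass} holds. For every $\varepsilon>0$ there are a communicating game and an initialization such that, with probability at least $1-\varepsilon$, the tables do not converge and some agent's greedy policy changes infinitely often.
\end{corollary}
The proof is given in Subsection \ref{app:cor}. Together with Theorem \ref{thm:conv}, the corollary gives the characterization.

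\begin{theorem}\label{thm:dich}
For any information structure and any parameters satisfying Assumption \ref{ass}, the following are equivalent:
\begin{enumerate}
\item The structure is ordered.
\item The tables converge almost surely in every communicating game and from every initialization.
\item The probability of convergence is bounded away from zero over all communicating games and initializations.
\end{enumerate}
\end{theorem}

We now reduce Theorem \ref{thm:univ} to a deterministic construction. The idea is to store $z$ in the Q-values of very rarely played actions, so that $z$ moves slowly. Other agents read these values through their rewards, compute a function of them, and feed the result back as the target of $z$.

Dividing $r_i$ and $Q_i$ by $\tau_i$, we may assume that all temperatures equal $1$. Put
\[
Z=[-3,3]^d,\qquad \Phi=1+\max_Z\|f\|,\qquad \zeta=\frac{\varepsilon}{2\Phi},\qquad \vartheta=\frac{1+\beta}{2}.
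\]
For a distribution $\mu$ on $\cS$, let $\rho_e(\mu,Q)$ be the probability that entry $e$ is used when the state has law $\mu$ and the agents play $\pi^Q$.

\begin{definition}\label{def:sim}
A \textbf{simulator} consists of the following data.
\begin{itemize}
\item A game with the given structure and kernel $P_0$. It has an absorbing \textbf{idle} state, where every agent has one action and zero reward.
\item A distribution $\upsilon$ on $\cS$ such that $P_p=(1-p)P_0+p\upsilon$ is communicating for all $p\in(0,1)$.
\item \textbf{Slow} entries $e_1,\dots,e_d$ of one agent $j$, at states in the support of $\upsilon$, with coordinates $z_m=(Q(e_m)-q_0)/\kappa$.
\item For every other entry $e$, a \textbf{tolerance} $\delta_e>0$ and an $L_e$-Lipschitz \textbf{nominal value} $h_e:Z\to\R$, with $h_e=0$ at the idle state.
\end{itemize}
Let $\cU=\{Q: z\in Z,\ |Q(e)-h_e(z)|\le\delta_e\text{ for all non-slow }e\}$, and compute $T$ with the kernel $P_0$. We require the following for all $Q\in\cU$, all $m$, every non-slow entry $e$ of any agent $i$, and every $\mu$ that is $\upsilon$ or a row of $P_0$:
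\begin{align}
&|T_e(Q)-h_e(z)|<\vartheta\delta_e,\tag{S1}\label{S1}\\
&|(T_{e_m}(Q)-Q(e_m))/\kappa-f_m(z)|<\zeta,\tag{S2}\label{S2}\\
&|\rho_{e_m}(\mu,Q)-\rho_{e_1}(\mu,Q)|\le\zeta\rho_{e_1}(\mu,Q),\tag{S3}\label{S3}\\
&(1-\vartheta)\delta_e\,\gamma_{i,t}\,\rho_e(\mu,Q)\ge4\Phi L_e\,\gamma_{j,t}\,\rho_{e_1}(\mu,Q)\quad\text{for all $t$ beyond a fixed time.}\tag{S4}\label{S4}
\end{align}
\end{definition}

\begin{lemma}\label{lem:sim}
If a simulator exists, the conclusion of Theorem \ref{thm:univ} holds for its game with kernel $P_p$ and $p$ small. On the same event, $Q_t\in\cU$ for all finite $t\le\sigma$.
\end{lemma}

\begin{proposition}\label{prop:state}
If $|\An(\cC)|\ge2$, a simulator exists.
\end{proposition}

\begin{proposition}\label{prop:cycle}
If the reliance graph has a cycle, a simulator exists.
\end{proposition}

These three statements prove Theorem \ref{thm:univ}. Their proofs are given in Subsections \ref{app:sim}--\ref{app:cycle}.

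\section{Conclusion and Future Work}
Information asymmetry stabilizes Q-learning in all games exactly when it lets the agents settle one after another and leaves the state to at most one of them. Under any other structure, suitable rewards produce arbitrary dynamics.

The converse is a worst-case statement. Our games have large rewards and start from specified tables, and their dynamics are carried by rarely played actions. We do not address typical games. It also remains open how the classification changes when some observed actions are known not to enter the observer's reward, or when agents who cannot influence the state bootstrap nonetheless.

\section{Appendix}

\subsection{Missing Proof in Section \ref{sec:conv}}\label{app:conv}
We use the following special case of \cite[Proposition 4.5]{BT}.

\begin{proposition}\label{prop:sa}
Let $H$ be a maximum-norm contraction of $\R^n$, and let
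\[
x_{t+1}(e)=(1-\psi_t(e))x_t(e)+\psi_t(e)\big[(Hx_t)(e)+u_t(e)+w_{t+1}(e)\big],
\]
with all sequences adapted to a filtration. Suppose that $(w_t)$ is a bounded martingale difference sequence. Suppose also that, almost surely, $u_t\to0$, $\psi_t(e)\in[0,1]$, $\sum_t\psi_t(e)=\infty$ and $\sum_t\psi_t(e)^2<\infty$ for all $e$. Then $x_t$ converges almost surely to the fixed point of $H$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
For an entry $e$ of agent $i$, let $\psi_t(e)=\gamma_{i,t}\mathbf 1\{e\text{ is used at stage }t\}$. By \eqref{eq:bound}, all action probabilities are bounded below. Since the game is communicating, $e$ is used in each block of $|\cS|$ stages with conditional probability bounded below. Monotonicity gives $\sum_n\gamma_{i,n|\cS|}=\infty$, so $\sum_t\psi_t(e)=\infty$ almost surely by the conditional Borel--Cantelli lemma. Square summability is immediate.

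If $\beta_i>0$, then $\An(\cC)=\{i\}$, so $i$ observes nobody and is the only controller. With Lemma \ref{lem:factor}, the targets of any agent $i$ therefore have the form
\[
T_e(Q)=\bar r_e\big((Q_k)_{k\in\cD_i}\big)+\beta_i\sum_{s'}P(s'|s,a_i)\max_bQ_i(s',b).
\]
Here $\bar r_e$ is continuous, and the last term is absent if $\beta_i=0$. For fixed $(Q_k)_{k\in\cD_i}$ this is a $\beta_i$-contraction in $Q_i$. Solving along a topological order of the reliance graph gives a unique fixed point $Q^*$.

We prove convergence along the same order. Suppose that $Q_{k,t}\to Q_k^*$ for all $k\in\cD_i$. Use the filtration generated by all stages before $t$ together with $(S_t,A_{\cF_i,t})$. No bootstrapping agent observes anybody, so $Q_t$ is determined before the actions of stage $t$. The bracket in \eqref{eq:update} thus has conditional mean $T_e(Q_t)$, and it is bounded. Apply Proposition \ref{prop:sa}, with $H$ the contraction belonging to $(Q_k^*)_{k\in\cD_i}$ and
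$u_t(e)=\bar r_e((Q_{k,t})_{k\in\cD_i})-\bar r_e((Q^*_k)_{k\in\cD_i})$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sim}}\label{app:sim}
Start at the idle state, with slow coordinates $z_0$ and $Q_0(e)=h_e(z_0)$ for all other entries. The bound $B$ in \eqref{eq:bound} does not depend on $p$. In this proof $T$ is computed with $P_p$.

\emph{Noise.} For $t\ge1$ put $\mu_t=P_p(\cdot|S_{t-1},A_{t-1})$. For an entry $e$ of agent $i$, define $\xi_t(e)$ by
\begin{equation}\label{eq:mean}
Q_{t+1}(e)-Q_t(e)=\gamma_{i,t}\rho_e(\mu_t,Q_t)\big(T_e(Q_t)-Q_t(e)\big)+\xi_t(e).
\end{equation}
Let $\mathscr H_t$ be generated by the stages before $t$. It determines $\mu_t$ and $Q_{t-1}$.

By \eqref{eq:bound}, both $Q_t$ and $Q_{t+1}$ lie within $4B\bar\gamma_{t-1}$ of $Q_{t-1}$. Given $\mathscr H_t$, the law of stages $t$ and $t+1$ is therefore within total variation distance $O(\bar\gamma_{t-1})$ of the law with tables frozen at $Q_{t-1}$. The bracket in \eqref{eq:update} and the map $Q\mapsto\rho_e(\mu_t,Q)(T_e(Q)-Q(e))$ are Lipschitz on $\{\|Q\|\le B\}$. It follows that
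\[
\xi_t=(Q_{t+1}-Q_t)-\E[Q_{t+1}-Q_t\,|\,\mathscr H_t]+O(\bar\gamma_{t-1}^2),
\]
with constants independent of $p$.

The increment $Q_{t+1}-Q_t$ is $\mathscr H_{t+2}$-measurable. So the centred increments form one martingale difference sequence over even $t$ and another over odd $t$, and they are bounded by $4B\bar\gamma_t$. Let $\omega>0$. By Doob's inequality and $\sum_t\bar\gamma_t^2<\infty$, there is a $t_0$ independent of $p$ such that, with probability at least $1-\varepsilon/2$,
\begin{equation}\label{eq:noise}
\Big\|\sum_{u=t}^{t'-1}\xi_u\Big\|\le\omega\qquad\text{for all }t_0\le t\le t'.
\end{equation}

\emph{Choice of constants.} Take $\omega\le\varepsilon\kappa$ so small that $4\omega(1+L_e/\kappa)<(1-\vartheta)\delta_e$ for all non-slow $e$. Enlarge $t_0$ so that \eqref{S4}, $2B\bar\gamma_t\le\omega$ and $\bar\gamma_t\le\varepsilon$ hold for $t\ge t_0$. Finally take $p\le\varepsilon/(2t_0)$ so small that \eqref{S1} and \eqref{S2} remain true for $P_p$. This is possible because they are strict and $\cU$ is compact. Conditions \eqref{S3} and \eqref{S4} are preserved under mixtures of $\mu$, so they hold for $\mu_t$.

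With probability at least $1-\varepsilon$, \eqref{eq:noise} holds and $S_0,\dots,S_{t_0}$ are all idle. We work on this event, on which $Q_t=Q_0$ for $t\le t_0$. Put $\alpha_t=0$ for $t<t_0$ and $\alpha_t=\gamma_{j,t}\rho_{e_1}(\mu_t,Q_t)$ afterwards. Since $\mu_t\ge p\upsilon$ and the tables are bounded, $\sum_t\alpha_t=\infty$.

Suppose that $t\ge t_0$ and $Q_t\in\cU$. By \eqref{S2} and \eqref{S3}, the drift term of $z_t$ in \eqref{eq:mean} has norm at most $2\Phi\alpha_t$, and it differs from $\alpha_tf(z_t)$ by at most $2\zeta\Phi\alpha_t=\varepsilon\alpha_t$. With \eqref{eq:noise} this gives \eqref{eq:shadow}, provided that $Q_t$ stays in $\cU$.

\emph{The tables stay in $\cU$.} Suppose that $t'\le\sigma$ is the first time with $Q_{t'}\notin\cU$. The increments of $z$ are at most $\omega/\kappa\le1$, so $z_{t'}\in Z$. Hence for some non-slow $e$, the error $x_t=Q_t(e)-h_e(z_t)$ satisfies $|x_{t'}|>\delta_e$. By symmetry assume that $x_{t'}>\delta_e$.

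Let $t\in[t_0,t')$ be the last time with $x_t\le(1+\vartheta)\delta_e/2$. For $t<u<t'$, \eqref{S1} gives $T_e(Q_u)-Q_u(e)\le-(1-\vartheta)\delta_e/2$. By \eqref{eq:mean}, \eqref{eq:noise} and \eqref{S4},
\[
x_{t'}-x_{t+1}\le\sum_{t<u<t'}\Big(2\Phi L_e\alpha_u-\tfrac{1-\vartheta}{2}\delta_e\gamma_{i,u}\rho_e(\mu_u,Q_u)\Big)+\omega(1+L_e/\kappa)\le\omega(1+L_e/\kappa).
\]
Also $x_{t+1}-x_t\le\omega(1+L_e/\kappa)$. The choice of $\omega$ now gives $x_{t'}<\delta_e$, a contradiction.\hfill$\square$

\subsection{Auxiliary Statements and Conventions}
Let $\Lambda$ be the set of $\lambda\in(0,\infty)^d$ with $\max_m\lambda_m<(1+\zeta/4)\min_m\lambda_m$. This set is open and closed under addition. The span of the functions $e^{\langle\lambda,z\rangle}$, $\lambda\in\Lambda$, is therefore an algebra that separates points and vanishes nowhere. By the Stone--Weierstrass theorem, there are $\lambda_1,\dots,\lambda_n\in\Lambda$ and real numbers $b_{mw}$ with
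\begin{equation}\label{eq:sw}
\Big|\sum_{w=1}^nb_{mw}e^{\langle\lambda_w,z\rangle}-z_m-f_m(z)\Big|<\frac\zeta2\qquad(z\in Z,\ m\in[d]).
\end{equation}
We fix these data and write $\lambda_{wm}$ for the coordinates of $\lambda_w$.

Both constructions use a small $\kappa>0$, chosen first, and a parameter $\eta\in(0,\kappa^2]$, chosen afterwards. The offset is $q_0=\log\eta$. Constants in $O(\cdot)$ are uniform over $Q\in\cU$ and do not depend on $\kappa$, on $\eta$, or on the penalty $M$ below.

A \emph{static} entry is one with a constant nominal value and tolerance $\kappa^2$. For such an entry $L_e=0$, so \eqref{S4} is trivial. The idle entries are static with value $0$, and they satisfy \eqref{S1} because $\beta<\vartheta$.

\subsection{Proof of Proposition \ref{prop:state}}\label{app:state}
Either some controller observes another agent, or there are two controllers who observe nobody. Fix such a pair. In the first case, call the observer the \emph{follower} and the observed agent the \emph{leader}. In both cases, name the two agents $j$ and $i$ so that $\gamma_{j,t}/\gamma_{i,t}$ is bounded. Both have positive discount factors.

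Every other agent gets one action, zero rewards and static entries with value $0$. These entries satisfy \eqref{S1}.

\emph{States and actions.} The \emph{main} states are $s_m$, owned by $j$, and $s_{mw}$, owned by $i$, for $m\in[d]$ and $w\in[n]$. Each main state $s$ has a \emph{payment} state $s^+$, where all agents have one action. Let $\upsilon$ be uniform on the main states.

At a main state the owner chooses $0$ or $1$, and the other member of the pair is called the \emph{reader}. The transition depends only on an \emph{outcome} in $\{0,1\}$, which is determined as follows.
\begin{itemize}
\item If the owner is the leader, the state is \emph{delegated}. The follower also chooses $0$ or $1$, and her choice is the outcome. She receives $-M$ if it differs from the leader's.
\item Otherwise the state is \emph{direct}. The owner is a controller and her choice is the outcome. The reader has one action and does not see the owner, so she has a single entry.
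\end{itemize}

\emph{Transitions.} Fix $\theta>0$ with $\theta n\le1/4$ and $\theta\sum_m\lambda_{wm}\le1/4$ for all $w$. Payment states and outcome $0$ lead to the idle state. After outcome $1$ at $s$, the kernel $P_0$ is the sum of the following masses:
\begin{itemize}
\item $1/2$ on $s^+$, and $\kappa^4$ on each main state;
\item if $s=s_m$, mass $\theta$ on each $s_{mw}$, $w\in[n]$;
\item if $s=s_{mw}$, mass $\theta\lambda_{wm'}$ on each $s_{m'}$, $m'\in[d]$;
\item the remaining mass on the idle state.
\end{itemize}
The kernel $P_p$ is communicating.

\emph{Rewards.} Associate the following quantities with the main states:
\[
\begin{array}{c|c|c|c|c}
s&\eta_s&G_s&\hat y_s(z)&\text{owner's reward for action }1\\\hline
s_m&\eta&1/\kappa&\kappa z_m&\log\eta\\
s_{mw}&\kappa^2&\kappa b_{mw}&\langle\lambda_w,z\rangle&\log\kappa^2-\kappa^{-1}\sum_{m'}\lambda_{wm'}
\end{array}
\]
Let $\beta_s$ be the reader's discount factor, and put $X_s=G_s/(\beta_s\theta\eta_s)$. The reader of $s$ receives $2X_s/\beta_s$ at $s^+$. All rewards not mentioned are zero. Each reward depends only on its recipient's own entry, so the game has the required structure.

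\emph{Nominal values.}
\begin{itemize}
\item The slow entry $e_m$ is the owner's action $1$ at $s_m$.
\item The owner's action $1$ at $s_{mw}$ has nominal value $\log\kappa^2+\langle\lambda_w,z\rangle$ and tolerance $\kappa^{1/4}$.
\item Each owner's action $0$ is static with value $0$. Each entry at a payment state is static with value equal to its reward.
\item At a delegated state, the reader's entry for outcome $o$ is static with value $oX_s$ if it agrees with the leader, and $oX_s-M$ otherwise.
\item At a direct state, the reader's entry has nominal value $G_se^{\hat y_s(z)}/(\beta_s\theta)$. Its tolerance is $\kappa^{1/2}$ at $s_m$ and $\kappa^{9/8}$ at $s_{mw}$.
\end{itemize}
We choose $M$ last. It is taken so large that, on $\cU$, agreeing is the follower's greedy action and disagreement changes the leader's targets by at most $\kappa^3$. This is possible because the leader's table is bounded independently of $M$.

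\emph{Verification of \eqref{S1} and \eqref{S2}.} For $k\in\{i,j\}$ let $V_k(s)=\E\max_bQ_k(s,A_{\cO_k},b)$ under $\pi^Q$. At a main state the owner's greedy action is $0$, so her $V$ has modulus at most $\kappa^2$. Write her value for action $1$ as $\log\eta_s+y_s$. She plays this action with probability $p_s=\eta_se^{y_s}(1+O(\kappa^2))$. Hence
\begin{equation}\label{eq:pX}
p_sX_s=\frac{G_se^{\hat y_s(z)}}{\beta_s\theta}+
\begin{cases}O(\kappa),&s=s_m,\\ O(\kappa^{5/4}),&s=s_{mw}.\end{cases}
\end{equation}
At a delegated state, the reader's $V$ equals $p_sX_s+O(\kappa^2)$. At a direct state, it equals her single entry. In either case,
\begin{equation}\label{eq:V}
\beta_i\theta V_i(s_m)=\kappa^{-1}e^{\kappa z_m}+O(\kappa^{1/2}),\qquad
\beta_j\theta V_j(s_{mw})=\kappa b_{mw}e^{\langle\lambda_w,z\rangle}+O(\kappa^{9/8}).
\end{equation}
In particular, all values $V$ at main states are $O(1/\kappa)$. The masses $\kappa^4$ therefore contribute $O(\kappa^3)$ to any target.

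The transitions of order $\theta$ from $s$ lead to states owned by the reader of $s$. So her expected discounted continuation after outcome $o$ is within $\beta\kappa^2+O(\kappa^3)$ of $oX_s$. This gives \eqref{S1} for her entries at delegated states. At direct states her target is $p_sX_s+O(\kappa^2)$, and \eqref{S1} follows from \eqref{eq:pX}. The targets at payment states and for the owners' action $0$ are within $\beta\kappa^2+\kappa^3$ of their nominal values.

By \eqref{eq:V}, the target of the owner's action $1$ at $s_{mw}$ is
\[
\log\kappa^2+\sum_{m'}\lambda_{wm'}\frac{e^{\kappa z_{m'}}-1}{\kappa}+O(\kappa^{1/2})=\log\kappa^2+\langle\lambda_w,z\rangle+O(\kappa^{1/2}).
\]
This completes \eqref{S1} for small $\kappa$. Likewise,
\[
T_{e_m}(Q)=\log\eta+\kappa\sum_wb_{mw}e^{\langle\lambda_w,z\rangle}+O(\kappa^{9/8}),
\]
and \eqref{S2} follows from \eqref{eq:sw}.

\emph{Verification of \eqref{S3} and \eqref{S4}.} Let $\mu$ be $\upsilon$ or a row of $P_0$. If $\mu$ charges no main state, both conditions are trivial. Otherwise it gives each main state mass at least $\kappa^4$. By the definition of $\Lambda$, its masses on $s_1,\dots,s_d$ agree within a factor $1+\zeta/4$. Since $p_{s_m}=\eta(1+O(\kappa))$, we obtain \eqref{S3}.

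Now fix $\kappa$. For each non-slow entry with $L_e>0$, the numbers $L_e$ and $\delta_e$ are independent of $\eta$ and $M$, and $\rho_e$ has a positive lower bound independent of both. Meanwhile $\rho_{e_1}=O(\eta)$, and $\gamma_{j,t}/\gamma_{i,t}$ is bounded. So \eqref{S4} holds for small $\eta$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:cycle}}\label{app:cycle}
The game has one state besides the idle state, and $\upsilon$ is concentrated on it. Every transition of $P_0$ leads to the idle state. Each target is therefore within $\beta\kappa^2$ of the conditional expected reward. It remains to design a stage game.

\emph{Step 1: The cycle.} Take a shortest cycle $j_1\to\dots\to j_\ell\to j_1$ in the reliance graph, with indices read modulo $\ell\ge2$. Write $\cK^c=\cK_{j_{c+1}}$ and $\cD^c=\cD_{j_{c+1}}$. By minimality, $j_c$ is the only agent of the cycle in $\cD^c$.

Call an agent $j$ of the cycle \emph{slowest} if $\gamma_{j,t}/\gamma_{k,t}$ is bounded for every $k$ on the cycle. Such agents exist by Assumption \ref{ass}. Rotate the cycle so that $j_1$ is the last of them to move. For $c\ne1$, the ratio $\gamma_{j_1,t}/\gamma_{j_c,t}$ is then bounded, and it tends to $0$ if $j_c>j_1$. Put $\eta_1=\eta$ and $\eta_c=\kappa^2$ for $2\le c\le\ell$.

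\emph{Step 2: Actions.} We build one \emph{channel} $c$ from $j_c$ to $j_{c+1}$, for each $c\in[\ell]$. Its labels are $0,\dots,d$ if $c<\ell$, and $0,\dots,n$ if $c=\ell$.

The action of agent $k$ has one component for each $c$ with $k\in\cD^c$. If $k\in\cK^c$, this component shows a label or the symbol $\bot$. Otherwise it shows $\ok$ or $\bot$. An agent without components has a single action. Note that $j_c$ has exactly one component, namely the one for channel $c$.

An entry of $k\in\cD^c$ \emph{carries} the label $m$ in channel $c$ if her own component is not $\bot$ and all agents of the nonempty set $\cF_k\cap\cK^c$ show $m$ in that channel.

For a label vector $u=(u_1,\dots,u_\ell)$, let $a(u)$ be the profile in which, for every $c$, the agents of $\cK^c$ show $u_c$ and those of $\cD^c\setminus\cK^c$ show $\ok$. Let $\ee^c(u)$ be the entry of $j_c$ in $a(u)$. It carries $u_c$. It does not depend on $u_{c-1}$, because $\cF_{j_c}\cap\cK^{c-1}=\emptyset$.

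\emph{Step 3: Three kinds of entries.}
\begin{itemize}
\item For $c<\ell$, the \emph{active} entries of $j_c$ are the $\ee^c(u)$ with $u_c=\dots=u_{\ell-1}\ge1$. Those of $j_\ell$ are the $\ee^\ell(u)$ with $u_\ell\ge1$.
\item An entry of $j_c$ is \emph{neutral} if it carries $0$ or her action is $\bot$. An entry of an agent off the cycle is neutral if, in each of her channels, it carries a label or she shows $\bot$.
\item All other entries are \emph{suppressed}.
\end{itemize}
Neutral entries are static, with value and reward $0$. Suppressed entries are static, with value and reward $\log(\eta_c\kappa^2)$ for $j_c$ and $\log(\eta\kappa^2)$ off the cycle. Both kinds satisfy \eqref{S1}. Every observation admits a neutral action, namely $\bot$ in all components.

Since $\ee^1(u)$ does not depend on $u_\ell$, agent $j_1$ has exactly one active entry carrying each $m\in[d]$. This is the slow entry $e_m$.

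Write the value of an active entry $e$ of $j_c$ as $\log\eta_c+y_e$. The table below specifies these entries. The functions $\phi$ in it are constructed in Step 4.
\[
\begin{array}{c|c|c|c|c}
\text{agent}&\text{label carried}&\text{nominal }y_e&\text{tolerance}&\text{reward}-\log\eta_c\\\hline
j_1&m&\kappa z_m&\text{(slow)}&\kappa\sum_wb_{mw}\phi_{e,w}\\
j_c,\ 1<c<\ell&m&\kappa z_m&4^c\kappa^{3/2}&\phi_{e,m}-1\\
j_\ell&w&\langle\lambda_w,z\rangle&\kappa^{1/4}&\kappa^{-1}\sum_m\lambda_{wm}(\phi_{e,m}-1)
\end{array}
\]

\emph{Step 4: Reading a channel.} Let $i=j_{c+1}$ and $e'=\ee^{c+1}(u)$, and let $m\ge1$ be a label of channel $c$. Write $u^{[m]}$ for $u$ with its $c$th coordinate replaced by $m$. Suppose that $\ee^c(u^{[m]})$ is active. We claim that there is a function $\phi_{e',m}$ of $a_{\cR_i}$ such that, on $\cU$,
\begin{equation}\label{eq:read}
\E[\phi_{e',m}\,|\,e']=\sum_e\nu_e\exp(y_e)+O(\kappa^2).
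\end{equation}
Here $(\nu_e)$ is a fixed probability vector on the active entries of $j_c$ that carry $m$.

By Lemma \ref{lem:factor}, the conditional law given $e'$ is proportional to a weight that is the product of the action probabilities of the agents in $\cD^c$. These agents are $j_c$ and agents off the cycle. Let $n_e$ be the number of neutral actions at the observation belonging to $e$. Then the factors are:
\begin{itemize}
\item $(1+O(\kappa^2))/n_e$ for a neutral entry;
\item $\eta_c\exp(y_e)(1+O(\kappa^2))/n_e$ for an active entry;
\item $O(\eta_c\kappa^2)$ for a suppressed entry.
\end{itemize}
The profile $a(u^{[0]})$ is consistent with $e'$, and in it all agents of $\cD^c$ use neutral entries. So the total weight is $W+O(\kappa^2)$ for a constant $W>0$.

Let $E_m$ be the event that all agents of $\cR_i\cap\cK^c$ show $m$ in channel $c$. Consider a configuration in $E_m$ that is consistent with $e'$ and in which no agent of $\cD^c$ uses a suppressed entry. We show that the entry of $j_c$ carries $m$.

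Suppose that some agent of $\cD^c$ shows $\bot$ in channel $c$, and let $k$ be the last such agent to move. The agents of $\cD^c\setminus\cK^c\subseteq\cO_i$ show $\ok$ in $e'$, and those of $\cR_i\cap\cK^c$ show $m$. Thus $k\in\cK^c\setminus\cR_i$. Since $k\in\An(\cR_i)$, she is observed by a later agent $k'\in\An(\cR_i)$, and then $k'\in\cD^c$. The entry of $k'$ carries no label in channel $c$ and is not suppressed. Hence $k'$ shows $\bot$, which contradicts the choice of $k$.

So every agent of $\cD^c$ uses an entry that carries a label in channel $c$. The labels are therefore constant on each connected component of $\cK^c$. Each component meets $\cR_i$, so all labels equal $m$. In particular the entry of $j_c$ carries $m$, and since it is not suppressed, it is active.

It follows that $E_m$ has weight $\eta_c\big(\sum_eW_e\exp(y_e)+O(\kappa^2)\big)$. The sum runs over the active entries of $j_c$ that carry $m$, and the $W_e\ge0$ are constants. The profile $a(u^{[m]})$ shows that $\sum_eW_e>0$. So \eqref{eq:read} holds with
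\[
\phi_{e',m}=\frac{W}{\eta_c\sum_eW_e}\,\mathbf 1_{E_m}.
\]

All functions in the table of Step 3 are now available. For $c+1<\ell$, an active entry carrying $m$ comes from a vector with $u_{c+1}=\dots=u_{\ell-1}=m$, so $\ee^c(u^{[m]})$ is active. For $c\in\{\ell-1,\ell\}$, the entry $\ee^c(u^{[m]})$ is active for every $u$ and every label $m\ge1$. Each agent's reward depends only on her reward scope.

\emph{Step 5: Verification.} We apply \eqref{eq:read} to the three rows of the table.
\begin{itemize}
\item For $1<c<\ell$, an active entry of $j_c$ has its target within $4^{c-1}\kappa^{3/2}+O(\kappa^2)$ of its nominal value.
\item For $j_\ell$, the corresponding error is $O(\kappa^{1/2})$.
\item For $j_1$, we have $(T_{e_m}(Q)-Q(e_m))/\kappa=\sum_wb_{mw}e^{\langle\lambda_w,z\rangle}-z_m+O(\kappa^{1/4})$.
\end{itemize}
As $\vartheta\ge1/2$, the first two estimates give \eqref{S1} for small $\kappa$. The third gives \eqref{S2}, by \eqref{eq:sw}.

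For \eqref{S3}, exchange the labels $1$ and $m$ simultaneously in channels $1,\dots,\ell-1$. This permutes each action set, preserves the three kinds of entries, and maps $e_1$ to $e_m$. For $Q\in\cU$ it changes the value of each entry by $O(\kappa^{1/4})$. So it changes the probability of each profile by a factor $1+O(\kappa^{1/4})$, and $\rho_{e_m}=(1+O(\kappa^{1/4}))\rho_{e_1}$.

Now fix $\kappa$. For \eqref{S4} it suffices to take $\mu=\upsilon$ and an active entry $e=\ee^c(u)$ with $c\ge2$. We have $\rho_{e_1}=O(\eta)$, while $L_e$ and $\delta_e$ do not depend on $\eta$.

If $j_c<j_1$, then $\rho_e$ is at least the probability that agents $1,\dots,j_c$ act as in $a(u)$. Among these agents, those off the cycle use neutral entries, and those on the cycle have tables bounded independently of $\eta$. So $\rho_e$ is bounded below independently of $\eta$, and \eqref{S4} holds for small $\eta$. Fix such an $\eta$.

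If $j_c>j_1$, then $\rho_e$ is bounded below on the compact set $\cU$, and $\gamma_{j_1,t}/\gamma_{j_c,t}\to0$. So \eqref{S4} holds for all large $t$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:cycle}}\label{app:cor}
Apply Theorem \ref{thm:univ} with $d=2$, initial point $(1,0)$, a small $\varepsilon$, and
\[
f(z)=(1-z_1^2-z_2^2)\,z+(-z_2,z_1).
\]
Split time into consecutive windows over which $\sum_u\alpha_u$ lies in $[1,2]$. In each window, the process stays within $O(\varepsilon)$ of the solution of $\dot z=f(z)$ started at the window's first point. Near the unit circle, this solution reduces its distance to the circle by a fixed factor and advances its angle by the length of the window. By induction over the windows, the process stays within $O(\varepsilon)$ of the circle, so $\sigma=\infty$, and it winds around the circle forever. Hence the tables do not converge.

To make a greedy policy oscillate, we add an output to each simulator.

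In Subsection \ref{app:state}, add a main state owned by $i$. Treat it like the states $s_{mw}$, with $\lambda=(1,1)$, $G_s=0$ and $\theta\le1/8$, but replace the term $\log\kappa^2$ by $0$ in the owner's reward and nominal value. Make the reader's entries static. This state is entered only through $\upsilon$ and the masses $\kappa^4$, and both agents' values $V$ there are $O(1)$. So all estimates above remain valid. The owner's action $1$ has value $z_1+z_2+O(\kappa^{1/4})$, and her action $0$ has value $O(\kappa^2)$.

In Subsection \ref{app:cycle}, give the neutral entry $e^*=\ee^\ell(0,\dots,0)$ the reward $\kappa^{-1/2}(\phi_{e^*,1}-1)$, the nominal value $\kappa^{1/2}z_1$ and the tolerance $\kappa^{3/4}$. Its target is within $O(\kappa)$ of its nominal value, so it satisfies \eqref{S1}. The error in \eqref{eq:read} changes only for $c=\ell$, where it becomes $O(\kappa^{1/2})$, which is harmless in \eqref{S2}. The proofs of \eqref{S3} and \eqref{S4} are unchanged and also cover $e^*$. The best competitor of $e^*$ is the action $\bot$, whose value is $O(\kappa^2)$.

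In both cases $Q_t\in\cU$ for all $t$, by Lemma \ref{lem:sim}. For small $\kappa$, the greedy action therefore changes during every revolution of the process.\hfill$\square$

\end{document}
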